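# On the Shortest Throughput Window for Learning-Based Wireless Scheduling in Unknown Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained combinatorial bandits are a standard model for scheduling wireless links with unknown channel rates. Steiger and Li recently required each link to meet an expected throughput target over every window of $W$ timeslots. Their guarantee needs a window of order at least $\gamma^{-2}\log(1/\gamma)$, where $\gamma$ is the Slater constant. We study how short the window can be under any policy. On a shared channel the answer is $\Theta(\log(1/\gamma))$. It is attained by a policy that estimates nothing and copies its head-of-line request once per frame. For arbitrary interference constraints with one bottleneck at a time, we prove a dichotomy: the shortest window is either $O(\log(1/\gamma))$ or $\Theta(1/\gamma)$, according to an explicit observability condition. Both orders are compatible with $O(\sqrt{T\log T})$ regret. With two simultaneous bottlenecks, a window of $\Omega(1/\gamma^2)$ can be necessary.

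## I. Introduction

A wireless controller that learns its channels from acknowledgements faces a *combinatorial multi-armed bandit* problem. Quality of service adds constraints, since even a poor link must receive some minimum service [1]–[4]. Steiger and Li [1] impose these constraints on a *sliding window*: link $k$ must have expected throughput at least $\chi_k$ over any $W$ consecutive timeslots. A shorter window gives a more timely guarantee.

For example, consider sensors reporting to a gateway over one shared channel. A sensor with success probability $x_k$ needs a fraction $\chi_k/x_k$ of the airtime. When these fractions sum to nearly one, the gateway must divide the airtime almost perfectly. It must do so even in the first window, which it enters without any observations.

Existing policies track the constraints with virtual queues, and their guarantees take a time polynomial in $1/\gamma$ to apply. The pessimistic-optimistic algorithm [3] has zero cumulative violation after $\widetilde O(\gamma^{-4})$ rounds. The age-based policy of [1] has parameters $\eta>0$ and $\varepsilon\le\gamma/2$. It has zero violation for windows of order $(\log(1/\gamma)+\eta)/(\gamma\varepsilon)$, which is at best $\gamma^{-2}\log(1/\gamma)$, and its regret bound at that window is linear. Estimating a rate to accuracy $\gamma$ takes about $\gamma^{-2}$ samples, so one might expect little room for improvement.

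Our key observation is that a constraint on an expected window average allows the start-up error to be *cancelled*. A virtual queue loses throughput through the requests left unserved at the end of a frame. The request in service halfway through the frame has almost the same distribution as that leftover. Serving it twice therefore repairs the loss, up to an exponentially small error.

The closest converse results concern the convergence time of opportunistic scheduling with observed channels. Neely [5] obtains an $\Omega(1/\epsilon)$ bound from a single uninformed decision; see also [6]. Our $\Omega(1/\gamma)$ bounds adapt that idea, and our upper bounds show when the obstruction can be avoided. Baudry et al. [4] study per-arm reward guarantees with one play per round, and we use their type of pessimistic allocation to control regret. The sliding-window constraints of [7] restrict the actions rather than the unknown rewards.

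We also draw on ideas from simulation and statistics. Nacu and Peres [8] connect analyticity with exponentially fast simulation from coin tosses. Glynn and Rhee [9] remove initialization bias by coupling. Complex analysis gives estimation lower bounds in, for example, [10]. To our knowledge, neither a logarithmic window nor the dichotomy below was previously known.

Our contributions are organized as follows.

(i) Section II defines the shortest window. Section III gives a shared-channel policy that needs only $W\ge(8/x_{\min})\log(11/\gamma)$, for any number of links (Theorem 1).

(ii) Section IV gives a matching lower bound (Theorem 2 and Corollary 2). It also shows that a policy serving both $W$ and $W+1$ needs $W=\Omega(1/\gamma)$ (Theorem 3).

(iii) Section V proves the dichotomy for general networks (Theorem 4). It also gives a network on which the window in [1] is optimal up to its logarithmic factor (Theorem 5).

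(iv) Section VI obtains $O(\sqrt{T\log T})$ regret at windows of the optimal order (Theorem 6). Section VII concludes.

**Notation:** $[n]=\{1,\dots,n\}$, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. Vector inequalities and quotients are coordinatewise. We write $\mathbb E[Y;\mathcal E]$ for $\mathbb E[Y1_{\mathcal E}]$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the triple $(\mathcal A,\nu,\mathcal X)$ defined below.

**Proofs:** The two arguments that are sketched in the body are given in full in the Appendices.

## II. System Model

We use the model of [1]. There are $K$ links and a set $\mathcal A\subseteq\{0,1\}^K$ of schedules, and every link belongs to some schedule. The channel states $X_t\in\{0,1\}^K$ are i.i.d. over timeslots with unknown mean $x$. In timeslot $t$, the controller chooses $A_t\in\mathcal A$ using its past observations and private randomness. It then observes the rewards $R_{k,t}=A_{k,t}X_{k,t}$. Our upper bounds allow dependence between links, and our lower bounds use independent links.

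We may assume that $\mathcal A$ is closed under switching links off, since extra transmissions only add throughput and their feedback can be ignored. Then
$$\mathcal P\triangleq\operatorname{conv}\mathcal A=\{p\ge0:\langle v_j,p\rangle\le1\ \text{ for all } j\in[J]\}$$
for an irredundant list of vectors $v_j\ge0$. A schedule $A$ is *tight* for constraint $j$ if $\langle v_j,A\rangle=1$. To *play* $p\in\mathcal P$ means to draw a schedule with mean $p$. The *shared channel* allows one link per timeslot, so it has $J=1$ and $v_1=\mathbf 1$.

Fix nominal rates $\nu\in(0,1]^K$, and call $q(x)=\nu/x$ the *demand*. The controller knows only that $x$ lies in a compact set $\mathcal X\subset(0,1]^K$ on which $q(x)\in\mathcal P$. In particular, $x\ge\nu$ and $q(x)\ge\nu$. The throughput requirements are
$$\chi=(1-\delta)\nu,\qquad 0<\delta\le 1/2 .$$

Constraint $j$ is a *bottleneck* of $x$ if $\langle v_j,q(x)\rangle=1$, and $x$ is *critical* if it has a bottleneck. The Slater constant is the largest $\gamma$ with $(\chi+\gamma\mathbf 1)/x\in\mathcal P$. It is at least $\delta\nu_{\min}$ throughout $\mathcal X$ and at most $\delta\nu_{\max}$ at critical vectors. Thus $\delta$ and the worst-case $\gamma$ have the same order whenever $\mathcal X$ contains a critical vector.

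**Definition 1** (shortest window). A policy is *$W$-safe* if, for all $x\in\mathcal X$, $k\in[K]$ and $t\ge W$,
$$\frac1W\sum_{\tau=t-W+1}^{t}\mathbb E[R_{k,\tau}]\ge\chi_k. \tag{1}$$
Let $W^*(\delta)$ be the least $W$ for which a $W$-safe policy exists.

**Remark 1** (restarting). Divide time into *frames* of $W$ timeslots. If a policy restarts independently in each frame, its expected rewards are $W$-periodic. It is then enough to check (1) on the first frame.

As in [1], regret is measured against the best feasible static policy, over a horizon $T$ that is a multiple of $W$:
$$\mathrm{Reg}_T=T\cdot\mathrm{OPT}-\sum_{t\le T}\sum_k\mathbb E[R_{k,t}],\qquad \mathrm{OPT}=\max\{\langle x,p\rangle:p\in\mathcal P,\ p\ge\chi/x\}.$$

## III. Algorithm Design for a Shared Channel

### A. The Echo Policy

The policy keeps one virtual queue of delivery requests, each labeled by a link. To *draw* a request is to create one with an independent label, equal to $k$ with probability $w_k=\chi_k/\sum_i\chi_i$.

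> **Algorithm 1: Echo policy (one frame)**
>
> 1. Empty the queue and draw one request.
> 2. In each timeslot, schedule the link of the head-of-line request. On success, remove that request. If the queue becomes empty, draw a new request.
> 3. At the end of timeslot $h=\lfloor W/2\rfloor$, after step 2, append a copy of the head-of-line request.

The queue never holds more than two requests.

### B. Throughput of the Echo Policy

Fix $a\in(0,\min_kx_k]$ and put $\mu=\sum_kw_k/x_k$. Let $F$ be the number of requests drawn in a frame, not counting the copy.

**Lemma 1.** *We have $\mathbb E[F^2]\le2\big((W+1/a)/\mu\big)^2$.*

*Proof.* Continue the frame indefinitely. The times that successive drawn requests spend at the head of the line are i.i.d. with mean $\mu$. Let $S_n$ be their partial sums, with $S_0=0$, and let $N=\min\{n:S_n>W\}$. The copy only delays later draws, so $F\le N$.

Given the label $k$ of request $N$, the overshoot $S_N-W$ is geometric with mean $1/x_k\le1/a$. Wald's identity gives $\mu\,\mathbb E[N]\le W+1/a$. Finally,
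$$N^2\le2\sum_{0\le i\le n}1\{S_i\le W\}\,1\{S_n-S_i\le W\},$$
and independence gives $\mathbb E[N^2]\le2(\mathbb E[N])^2$. ∎

**Theorem 1.** *Let $\rho=\sum_k\chi_k/x_k$. Under the echo policy, the expected throughput of link $k$ in every window of $W\ge2$ timeslots is at least*
$$\frac{\chi_k}{\rho}\left(1-11e^{-aW/8}\right).$$

*Proof.* By Remark 1 we consider one frame. Assume $aW\ge1$, since otherwise the bound is negative.

Take independent variables $U_t\sim\mathrm{Uniform}[0,1]$ and $\xi_t\sim w$. Let a transmission on link $k$ in timeslot $t$ succeed when $U_t\le x_k$. A request drawn at the end of timeslot $t\ge0$ gets label $\xi_t$.

Let $F_k$ count the drawn requests with label $k$. Whether a draw occurs at time $t$ depends only on $U_1,\dots,U_t$ and $\xi_0,\dots,\xi_{t-1}$. Hence, for any event $\mathcal E$ determined by the $U$'s,
$$\mathbb E[F_k;\mathcal E]=w_k\,\mathbb E[F;\mathcal E]. \tag{2}$$

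Let $Q_k$ indicate that the copy has label $k$, and let $Q'_k$ count the requests with label $k$ left at the end of the frame. The number of deliveries on link $k$ is
$$D_k=F_k+Q_k-Q_k'. \tag{3}$$

*The last two terms almost cancel.* Call a timeslot *clear* if $U_t\le a$, so that any link would succeed in it. Let $\mathcal E$ be the event that the first $h$ timeslots contain fewer than two clear ones. Let $\mathcal E'$ be the same event for the last $h$ timeslots. Both have probability
$$\beta\le2\,\mathbb E\big[2^{-\mathrm{Bin}(h,a)}\big]\le2e^{-ah/2}.$$

Outside $\mathcal E'$, the queue has returned to one request before the last clear timeslot of the frame. A new request is therefore drawn at the end of that timeslot, whatever happened earlier, and step 2 alone then determines $Q'_k$. Outside $\mathcal E$, the last clear timeslot among the first $h$ determines $Q_k$ in the same way.

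Thus $Q_k1_{\mathcal E^c}$ and $Q'_k1_{\mathcal E'^c}$ are the same function of two identically distributed blocks of pairs $(U_t,\xi_t)$. Taking expectations in (3) gives
$$\mathbb E[D_k]=w_k\mathbb E[F]+\mathbb E[Q_k;\mathcal E]-\mathbb E[Q'_k;\mathcal E']. \tag{4}$$

*The remainder is small.* The channel never idles, so $\sum_k\mathbb E[D_k]/x_k=W$. Since $\sum_kQ_k=1$, equation (4) gives $\mu\mathbb E[F]\ge W-\beta/a$.

Also $Q'_k\le2F_k$. By (2), Cauchy–Schwarz and Lemma 1,
$$\mathbb E[Q'_k;\mathcal E']\le2w_k\sqrt{\beta\,\mathbb E[F^2]}\le4\sqrt{2\beta}\,\frac{w_kW}{\mu}.$$
Substituting both bounds in (4) yields
$$\mathbb E[D_k]\ge\frac{w_kW}{\mu}\left(1-\beta-4\sqrt{2\beta}\right).$$
To finish, note that $w_k/\mu=\chi_k/\rho$ and
$$\beta+4\sqrt{2\beta}\le(1+4\sqrt2)\sqrt2\,e^{-a(W-1)/8}\le11e^{-aW/8}.\qquad∎$$

**Corollary 1.** *On a shared channel with $\mathcal X\subseteq[a,1]^K$, the echo policy is $W$-safe whenever $W\ge(8/a)\log(11/\delta)$.*

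This follows from $\rho\le1-\delta$. Slater's condition gives $\rho\le1-\gamma$, so $\delta$ may be replaced by any valid Slater constant $\gamma$.

**Remark 2** (recovery). No state survives a frame boundary. Suppose the channels return to an i.i.d. law with mean in $\mathcal X$ after a disruption of any length. Then (1) holds again for every window that starts at or after the next boundary.

## IV. Lower Bounds for Any Policy

### A. The Logarithm Is Necessary

We use a family of channels along which two groups of links trade airtime.

**Definition 2** (exchange arc). Fix a constraint $j$ and disjoint nonempty sets $\mathcal G_1,\mathcal G_2$ in the support of $v_j$. Fix also a compact interval $\mathcal U\subset(0,\infty)$ of positive length. An *exchange arc* is a family $x(u)\in\mathcal X$, $u\in\mathcal U$, with bottleneck $j$, such that
$$x_k(u)=\lambda_k(1+u)\quad(k\in\mathcal G_1),\qquad x_k(u)=\lambda_k(1+1/u)\quad(k\in\mathcal G_2),$$
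and the other coordinates are constant.

The two groups demand shares of constraint $j$ that are proportional to $1/(1+u)$ and $u/(1+u)$. Their sum is a constant $\sigma\in(0,1]$, so the shares equal $\sigma/(1+u)$ and $\sigma u/(1+u)$.

Such arcs are common. Suppose $x\in(0,1)^K$ has a single bottleneck $j$, which involves at least two links, and $\mathcal X$ contains all nearby vectors with feasible demand. Take two of these links as the groups, let $\sigma$ be their total share, and set $\lambda_k=v_{jk}\nu_k/\sigma$. This gives an arc through $x$.

For a given policy, let $y_t(u)=\sum_{k\in\mathcal G_1}v_{jk}\mathbb E_{x(u)}[A_{k,t}]$ be the share given to $\mathcal G_1$ in timeslot $t$.

**Lemma 2.** *Under a $W$-safe policy, for all $u\in\mathcal U$ and $t\ge W$,*
$$\left|\sum_{\tau=t-W+1}^ty_\tau(u)-\frac{W\sigma}{1+u}\right|\le\delta W.$$

*Proof.* Put $\theta=\sigma/(1+u)$. By (1), the group $\mathcal G_1$ uses at least $(1-\delta)\theta W$ of constraint $j$ in the window. The other links use at least $(1-\delta)(1-\theta)W$. The total is at most $W$. ∎

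**Theorem 2.** *Suppose $\mathcal X$ contains an exchange arc. Let $\lambda=\max_k\lambda_k$, and let $I_{\max}$ be the largest number of links in a schedule. Every $W$-safe policy satisfies*
$$\delta\ge\frac{\sigma^2}{C}\exp(-C\lambda I_{\max}W),$$
*where $C$ depends only on $\mathcal U$. In particular, $W^*(\delta)=\Omega(\log(1/\delta))$.*

*Proof.* The idea is that the required share has a pole at $u=-1$, whereas the share provided by a policy does not.

Let $f(u)=W^{-1}\sum_{t\le W}y_t(u)$. This is a finite sum, over histories, of a number in $[0,1]$ times the probability of the history. That probability is a product of action probabilities, which do not depend on $u$, and factors $x_k(u)$ or $1-x_k(u)$. Hence $f$ extends analytically to $\mathbb C\setminus\{0\}$.

On the annulus $1/R\le|u|\le R$, we have $|x_k(u)|+|1-x_k(u)|\le1+2\lambda(1+R)$ for every $k$. Summing absolute values over histories, starting from the last timeslot, gives
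$$|f(u)|\le e^{2\lambda(1+R)I_{\max}W}.$$
Define $g(u)=(1+u)f(u)-\sigma$, so that $g(-1)=-\sigma$. If the annulus contains $\mathcal U$, then Lemma 2 and the bound on $f$ give
$$|g|\le(1+R)\delta\ \text{ on }\mathcal U,\qquad |g|\le(2+R)e^{2\lambda(1+R)I_{\max}W}\ \text{ on the annulus}. \tag{5}$$

Write $\log\mathcal U=[m-2l,m+2l]$ and set $u(\zeta)=\exp(m+l(\zeta+1/\zeta))$. This maps the unit circle onto $\mathcal U$. The equation $m+l(\zeta+1/\zeta)=i\pi$ has two roots with product one, and neither is on the unit circle. So $u(\zeta_0)=-1$ for some $\zeta_0$ of modulus $r>1$. Take $R=\exp(|m|+2lr^2)$, so that $u(\zeta)$ lies in the annulus whenever $1\le|\zeta|\le r^2$.

Hadamard's three-circles theorem says that a function analytic on $1\le|\zeta|\le r^2$ satisfies $M(r)^2\le M(1)M(r^2)$, where $M(s)$ is its maximum modulus on $|\zeta|=s$. Applying this to $g(u(\zeta))$ and using (5) gives
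$$\sigma^2\le(1+R)(2+R)\,\delta\,e^{2\lambda(1+R)I_{\max}W}.\qquad∎$$

The proof also applies to $\delta=0$, where it rules out every finite window. A footnote in [1] raises the possibility of removing Slater's condition. This cannot be done while keeping zero violation.

On the shared channel, the bounds match jointly in the slack and the channel quality, uniformly in the number of links.

**Corollary 2.** *Consider a shared channel with $\nu_k=\nu_0$ for all $k$ and $K\nu_0\le1/2$. Let $\nu_0\le a\le\lfloor K/2\rfloor\nu_0$ and $\mathcal X=\{x\in[a,1]^K:\sum_k\nu_0/x_k\le1\}$. There are universal constants $c,\delta_0>0$ such that, for $\delta\le\delta_0$,*
$$\frac ca\log\frac1\delta\le W^*(\delta)\le\left\lceil\frac8a\log\frac{11}\delta\right\rceil.$$

*Proof.* Take two groups of $n=\lceil a/\nu_0\rceil$ links, and give all other links rate one. Put $\sigma=1-(K-2n)\nu_0\ge1/2$, $\lambda_k=\lambda=n\nu_0/\sigma$ and $\mathcal U=[1/2,2]$. Then $a\le\lambda\le4a$. Also $3\lambda\le1$, because $n\nu_0\le1-K\nu_0$. So this is an exchange arc in $\mathcal X$. Apply Theorem 2 and Corollary 1. ∎

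### B. Short Windows Force a Policy to Forget

The echo policy discards its state every $W$ timeslots. The next result shows that behavior of this kind is unavoidable.

**Theorem 3.** *Suppose $\mathcal X$ contains an exchange arc, and consider a $W$-safe policy.*

*(i) For all $u,u'\in\mathcal U$ and $i\ge0$, we have $|y_{1+iW}(u)-y_{1+iW}(u')|\le4i\delta W$.*

*(ii) If the policy is also $(W+1)$-safe, then $W\ge c/\delta$.*

*Proof.* The first action is chosen without observations, so $y_1$ does not depend on $u$. Applying Lemma 2 to two consecutive windows gives $|y_{t+W}(u)-y_t(u)|\le2\delta W$, which proves (i).

For (ii), apply Lemma 2 to the windows $\{1,\dots,W+1\}$ and $\{2,\dots,W+1\}$. This gives $|y_1-\sigma/(1+u)|\le\delta(2W+1)$. Now compare the two endpoints of $\mathcal U$. ∎

Part (i) says that, for a period of order $1/\delta$, the expected share at the start of each frame must be almost independent of the channel. Part (ii) applies to the guarantee in [1], where one policy is safe for all windows above a threshold. No guarantee of that form can improve on $1/\gamma$.

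## V. General Interference Constraints

### A. A Dichotomy under a Single Bottleneck

In this subsection, assume that every $x\in\mathcal X$ has at most one bottleneck. This is the analogue of the resource pooling condition in heavy-traffic analysis [11]. The bottleneck may vary with $x$ and is not known to the controller.

A schedule that is not tight for the true bottleneck wastes capacity that cannot be recovered. What matters is whether the controller can locate the bottleneck without such waste.

**Definition 3** (blind spot). For $B\subseteq[J]$, let $\mathcal V(B)$ be the set of links that belong to some schedule tight for all $j\in B$. A *blind spot* is a set of at least two critical vectors in $\mathcal X$ that agree on the coordinates $\mathcal V(B)$, where $B$ is the set of their bottlenecks.

**Theorem 4.** *Suppose every $x\in\mathcal X$ has at most one bottleneck. As $\delta\to0$:*

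*(i) If $\mathcal X$ has a blind spot, then $W^*(\delta)=\Theta(1/\delta)$.*

*(ii) Otherwise $W^*(\delta)=O(\log(1/\delta))$. This order is exact if $\mathcal X$ contains an exchange arc.*

*Proof of the lower bounds.* The lower bound in (ii) is Theorem 2.

For (i), choose for each $j\in B$ a vector $x^j$ in the blind spot with bottleneck $j$. Under $x^j$, safety implies
$$\sum_{t\le W}\mathbb E[1-\langle v_j,A_t\rangle]\le\delta W. \tag{6}$$
Let $\omega$ be the smallest positive value of $1-\langle v_j,A\rangle$ over all $j$ and $A$. Let $\tau$ be the first timeslot whose schedule fails to be tight for some $j\in B$.

Before $\tau$, only links in $\mathcal V(B)$ are observed. So $(\tau,A_\tau)$ has the same law under every $x^j$. By (6) and a union bound over $j\in B$,
$$\mathbb P(\tau\le W)\le J\delta W/\omega.$$
The vectors in a blind spot are distinct, so some link $k$ lies outside $\mathcal V(B)$. This link is not scheduled before $\tau$, and (1) forces $\mathbb P(\tau\le W)\ge\chi_k$. Hence $W\ge\omega\chi_k/(J\delta)$. ∎

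*Proof sketch of the upper bounds.* The demand can be estimated with exponentially small bias. Near a single bottleneck, moving the estimate to the boundary of $\mathcal P$ is an affine operation, so the bias stays exponentially small. The total deficit is then bounded, which gives $O(1/\delta)$. Without a blind spot, the links can be measured one at a time using schedules that are tight for every bottleneck still plausible. The rest of the frame then compensates for the measurement phase. See Appendix A.

**Remark 3** (examples). There is no blind spot if every link belongs to a schedule that is tight for all constraints. This covers bipartite conflict graphs without isolated vertices, using the two sides as schedules. It also covers the assignment of $n$ users to $n$ channels, using perfect matchings.

In contrast, consider three links of which any two may transmit, with $\nu=\frac14\mathbf 1$. The vector $(\frac14,1,1)$ has the single bottleneck $p_1\le1$. Its three permutations form a blind spot, since no schedule is tight for all three of their bottlenecks.

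### B. Two Simultaneous Bottlenecks

The single-bottleneck assumption cannot be dropped. The following example shows that the $O(\gamma^{-2}\log(1/\gamma))$ window of [1] is nearly optimal in the worst case over networks.

**Theorem 5.** *For three links of which any two may transmit, with $\nu=\frac14\mathbf 1$, there is a set $\mathcal X$ with $W^*(\delta)=\Omega(1/\delta^2)$.*

*Proof.* Let $\mathcal X$ consist of the vectors with demand $(1-z,\frac{1+z}2,\frac{1+z}2)$ for $z\in[0,\frac12]$. All channel rates lie in $[\frac14,\frac12]$. Let $Y$ be the fraction of the first $W$ timeslots in which link 1 is off. Safety and the limit of two links per timeslot give
$$z-2\delta\le\mathbb E_z[Y]\le z+\delta.$$

The log-probability of any possible history of length $W$ has second derivative in $z$ at most $CW$ in absolute value. Hence $\mathbb P_z\le e^{CWz^2}\sqrt{\mathbb P_0\mathbb P_{2z}}$ on each history. By Cauchy–Schwarz,
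$$(\mathbb E_z[Y])^2\le e^{2CWz^2}\,\mathbb E_0[Y]\,\mathbb E_{2z}[Y].$$
For $\delta\le1/40$, taking $z=10\delta$ gives $64\le21e^{200CW\delta^2}$. ∎

## VI. Regret at the Shortest Window

The policies above make no attempt to give spare capacity to the best links. We now add this while increasing the window by only a constant factor. Here safety is required up to the horizon $T$.

**Theorem 6.** *(i) On a shared channel with $\mathcal X\subseteq[a,1]^K$, let $W\ge(8/a)\log(22/\delta)$. There is a $W$-safe policy with*
$$\mathrm{Reg}_T\le8W+C\sqrt{T\log(T/\delta)}\quad\text{for all }x\in\mathcal X.$$

*(ii) In the setting of Theorem 4, let $W\ge C/\delta$ if there is a blind spot, and $W\ge C\log(1/\delta)$ otherwise. There is a $W$-safe policy whose regret is at most $K/\delta$ times a bound of the same form.*

At the shortest window, the bound in (i) depends only logarithmically on the slack. By comparison, [1] obtains $O(\sqrt{T\log T})$ regret with a window of order $T$.

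*Proof sketch.* Run the restarting policy while collecting lower confidence bounds on the rates. After each frame, switch permanently to a pessimistic linear program, with probability proportional to the slack certified so far. The surplus in each frame pays for the chance that a window straddles the switch. The same slack bounds the regret of a frame, so the cost of waiting is controlled. See Appendix B.

## VII. Concluding Remarks and Future Work

The window guarantee of [1] can be improved exponentially on a shared channel, to $\Theta(\log(1/\gamma))$, and no further. Under a single bottleneck, blind spots are the only obstruction to a logarithmic window, and they raise its order to exactly $1/\gamma$.

As in [1], these results concern expected throughput. The realized throughput in a short window still fluctuates. We have not found the best constant in Corollary 2, and Theorem 5 treats only one family with several bottlenecks.

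## Appendix A: Proof of the Upper Bounds in Theorem 4

Define
$$s_j(p)=\frac{1-\langle v_j,p\rangle}{\langle v_j,\mathbf 1\rangle},\qquad s(p)=\min_js_j(p),\qquad\Phi(p)=p+s(p)\mathbf 1.$$
Each slack $s_j$ is affine and 1-Lipschitz. The vector $\Phi(p)$ satisfies all $J$ constraints, so it lies in $\mathcal P$ whenever it is nonnegative.

By compactness and the single-bottleneck assumption, there is $\kappa\in(0,\nu_{\min}]$ such that each $x\in\mathcal X$ has at most one $j$ with $s_j(q(x))<\kappa$. Write $q=q(x)$ for the true demand.

If link $k$ has $S_k$ successes in $n$ samples, put $\hat q_k=\nu_k(n+1)/(S_k+1)$. Call a quantity *negligible* if it is at most $Ce^{-cn}$ in absolute value, uniformly on $\mathcal X$.

**Lemma 3.** *For fixed $r>0$, the probability $\mathbb P(\|\hat q-q\|>r)$ is negligible. If $\mathbb P(\mathcal E^c)$ is negligible, then for every $j$,*
$$\mathbb E[\hat q+s_j(\hat q)\mathbf 1;\mathcal E]\ge q-Ce^{-cn}\mathbf 1.$$

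*Proof.* The first claim follows from Hoeffding's inequality and $x\ge\nu$. The identity $\frac{n+1}{i+1}\binom ni=\binom{n+1}{i+1}$ gives the classical formula [12]
$$\mathbb E[\hat q_k]=q_k\big(1-(1-x_k)^{n+1}\big).$$
Since $0\le\hat q_k\le n+1$, restricting to $\mathcal E$ changes this expectation negligibly. The second claim follows because $s_j$ is affine and $s_j(q)\ge0$. ∎

### A. The Bound $O(1/\delta)$

In timeslot $t$, let $n=\lfloor\nu_{\min}t/4\rfloor$, and let $\hat q$ use the first $n$ samples of each link. Play $\Phi(\hat q)$ if these samples are available and $\Phi(\hat q)\ge\frac12\nu_{\min}\mathbf 1$. Otherwise play $\nu$, which lies in $\mathcal P$ because $\nu\le q$.

Each link is always scheduled with conditional probability at least $\nu_{\min}/2$. Let $r=\kappa/4$, and let $\mathcal E$ be the event that the samples are available and $\|\hat q-q\|\le r$. By Azuma's inequality and Lemma 3, $\mathbb P(\mathcal E^c)$ is negligible. On $\mathcal E$ we have $\Phi(\hat q)\ge q-2r\mathbf 1$, so the policy plays $\Phi(\hat q)$.

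*Case 1:* $s(q)\ge2r$. Then $\Phi(\hat q)\ge q$ on $\mathcal E$.

*Case 2:* $s_j(q)<2r$ for some $j$. On $\mathcal E$ we have $s_j(\hat q)<3r$, while all other slacks of $\hat q$ are at least $3r$. So $\Phi(\hat q)=\hat q+s_j(\hat q)\mathbf 1$, and Lemma 3 applies.

In both cases $\mathbb E[A_{k,t}]\ge q_k-Ce^{-ct}$. Every window therefore delivers at least $W\nu_k-C$ packets on link $k$ in expectation. This gives (1) for $W\ge C/\delta$. ∎

### B. The Bound $O(\log(1/\delta))$ without Blind Spots

For a vector $p$ and a set of links $M$, define
$$B(p,M,r)=\{j:\ j\text{ is the bottleneck of some }y\in\mathcal X\text{ with }|q_k(y)-p_k|\le r\text{ for all }k\in M\}.$$

**Lemma 4.** *If there is no blind spot, then there is $r_0>0$ such that $\mathcal V(B(q(x),M,3r_0))\not\subseteq M$ for all $x\in\mathcal X$ and all $M\subsetneq[K]$.*

*Proof.* Otherwise, take counterexamples with $r_0\to0$. Pass to a subsequence on which $M$ and $B$ are fixed, and on which $x$ and a witness $y^j$ for each $j\in B$ converge. The limiting witnesses have their respective bottlenecks $j$, and they agree on $M\supseteq\mathcal V(B)$.

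We have $\mathcal V(\varnothing)=[K]$. Also $\mathcal V(\{j\})=[K]$ for $j\in B$, because the positive vector $q(y^j)$ is a mixture of schedules tight for $j$. Hence $|B|\ge2$. The limiting witnesses are distinct because each has only one bottleneck. They form a blind spot, which is a contradiction. ∎

Compactness also gives $s_0\in(0,\kappa/2]$ with the following property: if $s_j(q(x))\le s_0$, then some $y\in\mathcal X$ with bottleneck $j$ satisfies $\|q(y)-q(x)\|\le r_0$. Set
$$r=\min\{r_0,s_0/6\},\qquad n=\lfloor rW/K\rfloor,\qquad\theta=Kn/W\le r,$$
with $W$ large enough that $n\ge1$. Each frame has two phases.

*Measurement.* Start with $M=\varnothing$ and repeat the following steps $K$ times.

1. Choose a schedule that contains a link $k\notin M$ and is tight for all of $B(\hat q,M,2r_0)$. If none exists, drop the tightness requirement.
2. Use this schedule for $n$ timeslots, compute $\hat q_k$ from them, and add $k$ to $M$.

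Each link is selected before its samples are taken, so $S_k\sim\mathrm{Bin}(n,x_k)$.

*Compensation.* Let $\bar A$ be the average schedule used during measurement, and put $p=(\hat q-\theta\bar A)/(1-\theta)$. For the rest of the frame, play $\Phi(p)$ if it is nonnegative, and play $\nu$ otherwise.

Consider the event $\mathcal E=\{\|\hat q-q\|\le r\}$, whose complement has negligible probability. On $\mathcal E$ we have $B(\hat q,M,2r_0)\subseteq B(q,M,3r_0)$. By Lemma 4, the tightness requirement is never dropped. Moreover,
$$\|p-q\|\le\frac{r+\theta}{1-\theta}\le3r,\qquad\Phi(p)\ge q-6r\mathbf 1\ge0.$$
Given the measurement phase, the expected average schedule over the frame is therefore
$$\theta\bar A+(1-\theta)\Phi(p)=\hat q+(1-\theta)s(p)\mathbf 1. \tag{7}$$

*Case 1:* $s(q)>s_0$. Then $s(p)\ge3r$, so (7) is at least $q$.

*Case 2:* $s_j(q)\le s_0$ for some $j$. By the choice of $s_0$, we have $j\in B(\hat q,M,2r_0)$ at every step. Hence $s_j(\bar A)=0$. Also $s_j(p)\le s_0+3r\le\kappa-3r$, so $s(p)=s_j(p)$. Since $s_j$ is affine, $(1-\theta)s_j(p)=s_j(\hat q)$. Thus (7) equals $\hat q+s_j(\hat q)\mathbf 1$, and Lemma 3 applies.

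In both cases the expected frame throughput of link $k$ is at least $\nu_k-Ce^{-cW}$. By Remark 1, the policy is $W$-safe for $W\ge C\log(1/\delta)$. ∎

## Appendix B: Proof of Theorem 6

**The base policy.** Let $b=1-\max_j\langle v_j,\chi/x\rangle$, so that $b\ge\delta$.

- In part (i), use the echo policy as the base, and set $\bar m=1$ and $\Gamma=1$.
- In part (ii), use the appropriate policy of Appendix A, restarted in each frame, with $W$ large enough for slack $\delta/2$. Set $\bar m=\delta$ and $\Gamma=K/\delta$.

Put $m=\min\{b,\bar m\}$. In both parts, a base frame gives link $k$ expected throughput at least
$$\chi_k\,\frac{1-\delta/2}{1-m}\ge(1+m/2)\chi_k. \tag{8}$$
Its expected regret is at most $\Gamma mW$. In (i) this holds because $\mathrm{OPT}\le\sum_k\chi_k+b$, and in (ii) because $\mathrm{OPT}\le K$.

**The full policy.** Let $\ell=\log\big(8KT^2/(\delta\chi_{\min})\big)$, and let $\hat x_{k,n}$ be the mean of the first $n$ samples of link $k$. Let $L_k$ be the maximum of $\nu_k$ and all values $\hat x_{k,n}-\sqrt{\ell/(2n)}$ observed so far. Define
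$$\hat m=\min\Big\{\bar m,\ \big[1-(1+1/T)\max_j\langle v_j,\chi/L\rangle\big]^+\Big\}.$$
Start with base frames, and after each one switch permanently with probability $\hat m/8$. In every timeslot after the switch, play a solution of
$$\max\{\langle L,p\rangle:p\in\mathcal P,\ p\ge(1+1/T)\chi/L\}. \tag{9}$$
This program is feasible at the switch because $\hat m>0$. It stays feasible because $L$ never decreases.

By Hoeffding's inequality, $|\hat x_{k,n}-x_k|\le\sqrt{\ell/(2n)}$ for all $k$ and all $n\le T$, except with probability
$$\alpha\le2KTe^{-\ell}=\frac{\delta\chi_{\min}}{4T}.$$
We analyze the idealized policy in which $L_k$ is replaced by $\min\{L_k,x_k\}$. It agrees with the actual policy except with probability $\alpha$, and it always has $\hat m\le m$.

**Safety.** Let $z_i$ be the probability that no switch occurs before frame $i$. Then $z_i\ge z_{i+1}\ge(1-m/8)z_i$. Given that a frame is a base frame, its rewards are independent of the past. Each timeslot after the switch gives link $k$ conditional expected reward at least $(1+1/T)\chi_k$.

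A window within frames $i$ and $i+1$ contains each position of a frame exactly once. By (8), its expected throughput is at least
$$\chi_k\big[z_{i+1}(1+m/2)+(1-z_i)(1+1/T)\big]\ge\chi_k\big[1+\min\{m/4,1/T\}\big]\ge\chi_k+\alpha.$$
Here we used $(1-m/8)(1+m/2)\ge1+m/4$. The actual policy loses at most $\alpha$, so it satisfies (1).

**Estimation error.** We claim that by any timeslot $t\ge W$, each link has at least $ct$ samples, except with probability $Ce^{-ct}$. One of the two stages occupies at least half of these timeslots, and the base stage contains at least one complete frame. So it suffices to check each stage separately.

- Under (9), and under the first policy of Appendix A, each link has conditional probability at least $\nu_{\min}/2$ in every timeslot.
- The second policy of Appendix A samples each link at least $rW/(2K)$ times per frame.
- Under the echo policy, consider three consecutive timeslots. If the first two are clear, the second or third serves a newly drawn request. Defining clear timeslots with threshold $\nu_{\min}$, each link is sampled in the triple with conditional probability at least $\nu_{\min}^3$.

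The claim follows by Azuma's inequality. Let $d_t=\|x-L\|$ after timeslot $t$. Then $\mathbb E[d_t]\le C\sqrt{\ell/t}$ for $W\le t\le T$. Since $L\ge\nu$, we also have
$$m-\hat m\le C(d_t+1/T),\qquad\big\|(1+1/T)\chi/L-\chi/x\big\|\le C(d_t+1/T). \tag{10}$$

**Regret before the switch.** Let $\hat m_i$ be the value of $\hat m$ after frame $i$. The switch happens at most once, so
$$\sum_i\mathbb E[\hat m_i;\text{frame }i\text{ is a base frame}]\le8.$$
Writing $m=\hat m_i+(m-\hat m_i)$ and using (10), the base frames contribute at most
$$\Gamma W\sum_{i\le T/W}mz_i\le\Gamma\Big(8W+CW\sum_{i\le T/W}\big(\mathbb E[d_{iW}]+1/T\big)\Big)\le\Gamma\big(8W+C\sqrt{T\ell}\big).$$

**Regret after the switch.** We use Hoffman's bound [13]: for each matrix $H$ there is a constant $C_H$ such that the distance from any $p$ to a nonempty set $\{p':Hp'\le h\}$ is at most $C_H\|(Hp-h)^+\|$.

By (10), an optimal static allocation is within $C(d_{t-1}+1/T)$ of the feasible set of (9) in timeslot $t$. The value of (9) is therefore at least $\mathrm{OPT}-C(d_{t-1}+1/T)$. The conditional expected reward is no smaller, because $L\le x$. Summing over $t$ gives regret at most $C\sqrt{T\ell}$.

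Returning to the actual policy adds at most $KT\alpha\le K$. Since $\ell\le C\log(T/\delta)$, both parts follow. ∎
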